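\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hb}{{\bar h}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tst}{\Theta_{\mathrm{stat}}}
\newcommand{\Tfb}{\Theta_{\mathrm{fb}}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\Hb}{H_{\mathrm b}}

\title{Distributed Sequential Hypothesis Testing at Positive Rates:\\ The Exponent Region Under Stop-Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a sensor that describes its observations over a link of rate $R>0$ to a decision center with correlated side information. The only feedback from the center is the order to stop. We determine all pairs of type-I and type-II error exponents that are achievable under a bound on the expected sample size. The characterization is single-letter for testing against independence, at every rate, and multi-letter for arbitrary positive distributions. Unlike in Wald's centralized problem, the two exponents in general trade off. An optimal sensor chooses at random which hypothesis to confirm first. If it is not stopped, it refines its description of the old samples in favor of the other hypothesis, and this refinement cannot be dispensed with. Whenever there is a trade-off, the optimal region is strictly larger than that of the sequential probability ratio test with a fixed block quantizer. One additional bit of feedback removes the trade-off. Without that bit, two thirds of both Stein exponents can always be achieved together, and this fraction is sharp.
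\end{abstract}

\section{Introduction}

In distributed hypothesis testing, a decision center infers the joint distribution of several sources, some of which it knows only through compressed descriptions. When samples arrive over time, the center may also choose when to stop collecting them.

Consider first a single terminal that tests $P$ against $Q$. With a fixed number of samples, the exponents of the two error probabilities trade off. If only the expected number of samples is bounded, Wald's sequential probability ratio test (SPRT) attains the two Stein exponents $D(P\|Q)$ and $D(Q\|P)$ at once \cite{Wald}. The region of exponent pairs is then a rectangle.

Under a rate constraint, most of what is known concerns fixed-length tests. Ahlswede and Csisz\'ar \cite{AC} gave a multi-letter formula for the Stein exponent, and a single-letter one for testing against independence. Han \cite{Han} gave a general lower bound. Wu and Watanabe \cite{WW}, and an independent work that they cite, recently proved this bound tight when the \emph{null} hypothesis is a product distribution. The fixed-length trade-off is studied in \cite{HK,WK}, variable-length messages in \cite{SW}, and successive refinement in \cite{TC}. Sequential tests with stop-feedback and side information were introduced by Salehkalaibar and Tan \cite{ST}, who considered one exponent at zero rate. At zero rate the sensor needs to report only its type, whichever hypothesis is the null \cite{Han,SP}. At a positive rate, the description that best confirms one hypothesis need not be the one that best confirms the other.

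A related conflict is known for sensors that quantize sample by sample \cite{VBP}. Nguyen, Wainwright and Jordan \cite{NWJ} showed that, because divergence is asymmetric, alternating between two quantizers can beat each of them. Feedback of a preliminary decision resolves the conflict \cite{KS,Mei}; see also \cite{NJ}. In these works the center has no observations correlated with those of the sensor, and the analysis rests on evidence that adds up over samples. This is not available for a block encoder with unlimited memory and side information at the center.

In this paper, we find the exponent region of the setup of \cite{ST} at every positive rate. The formula is single-letter when one hypothesis is a product distribution (Theorem~\ref{thm:single}) and multi-letter in general (Theorem~\ref{thm:general}). A single-letter formula in general would contain the unsolved fixed-length problem of \cite{AC} as its end points. We then determine how much stop-feedback can lose against one more bit of feedback, and how much it can gain over the SPRT (Theorem~\ref{thm:price} and Proposition~\ref{prop:ex}). To our knowledge, no earlier work determines this region at positive rates.

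The main technical step is the converse. The stopping time depends on observations that the sensor does not see, so a sequential test cannot simply be repeated to form a block code. We replace it by two stopping times that the sensor can compute, and condition on their values, in the spirit of change-of-measure converses \cite{TW}. We then use Marton's coupling \cite{Marton} as part of a new encoder, which imitates the conditioned source causally while changing few symbols.

\section{System Model}

Let $\mathcal X$ and $\mathcal Y$ be finite. Under hypothesis $\mathcal H=h\in\{0,1\}$, the pairs $(X_t,Y_t)$, $t\ge1$, are i.i.d.\ with pmf $P_h$, where $P_0=P_{XY}$ and $P_1=Q_{XY}$. We assume that $P_0\ne P_1$ and that both are strictly positive. Let $\Gamma_h$ be the channel from $X$ to $Y$ under $P_h$, and put $\hb=1-h$. Logarithms are to base $2$, and inequalities between vectors are coordinatewise. For a random variable $Z$, let $D_h(Z)$ be the divergence of its law under $P_h$ from its law under $P_\hb$. By data processing, every event $B$ determined by $Z$ satisfies
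\begin{equation}\label{eq:dp}
D_h(Z)\ge P_h(B)\log\frac1{P_\hb(B)}-1 .
\end{equation}

Fix $R>0$. The sensor and the center share a discrete random seed $S$, independent of the sources. By time $t$ the link has delivered a string $M_t=f_t(S,X^t)$ of $\lfloor Rt\rfloor$ bits, and $M_t$ is a prefix of $M_{t+1}$. At each time $t\geq 1$ the center, knowing $(S,M_t,Y^t)$, either asks for another sample or stops and outputs $\hat{\mathcal H}\in\{0,1\}$. Let $T$ be the stopping time. The sensor receives no other feedback. The type-I and type-II error probabilities are $\alpha=P_0[\hat{\mathcal H}=1]$ and $\beta=P_1[\hat{\mathcal H}=0]$.

\begin{definition}
A pair $\theta=(\theta_0,\theta_1)\in\mathbb R_+^2$ is achievable if there is a sequence of tests with $\max\{\E_0[T],\E_1[T]\}\le n$, with $\alpha_n,\beta_n\to0$, and with
\begin{equation}
\liminf_{n\to\infty}\frac1n\log\frac1{\beta_n}\ge\theta_0,\qquad
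\liminf_{n\to\infty}\frac1n\log\frac1{\alpha_n}\ge\theta_1 .
\end{equation}
The set of achievable pairs is denoted by $\Theta$. It is closed, by a diagonal argument.
\end{definition}

Thus $\theta_h$ is the exponent of wrongly declaring $h$.

\begin{remark}
It matters that both errors vanish. If only $\alpha_n\le\epsilon$ is required, the center can give up at once with probability close to $\epsilon$ and otherwise use about $n/(1-\epsilon)$ samples. This multiplies the type-II exponent by $1/(1-\epsilon)$; compare \cite{SW}. The independence of $\epsilon$ asserted in \cite[Thm.~1]{ST} therefore fails when the exponent is positive. We do not use that theorem.
\end{remark}

We compare $\Theta$ with two other regions. The first, $\Tfb$, is defined like $\Theta$, except that the center may send one extra bit to the sensor, once, at a time fixed in advance.

For the second, a \emph{one-stage code} of length $m$ is a function $J$ of $X^m$ with $\lfloor Rm\rfloor$ output bits. Let $\Tst$ be the closure of the set of $\theta\in\mathbb R_+^2$ such that some one-stage code has $m\theta_h\le D_h(J,Y^m)$ for $h=0,1$. This is the region of the SPRT applied to independent blocks with a fixed quantizer, and it covers periodic designs such as those of \cite{NWJ}. It is compact, and it is convex because codes can be concatenated. Put
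\begin{equation}
\theta_h^*=\max_{\theta\in\Tst}\theta_h,\qquad x_h=\theta_h/\theta_h^* .
\end{equation}
We have $\theta_h^*>0$, since a long enough code can send $X_1$. The number $\theta_h^*$ is the fixed-length Stein exponent, and it obeys the following strong converse \cite{AC}. For each fixed $\kappa>0$, an event determined by $(J,Y^m)$ with $P_h$-probability at least $\kappa$ has $P_\hb$-probability at least $2^{-m\theta_h^*-o(m)}$, uniformly over one-stage codes.

\section{Main Results}

Suppose that $P_X=Q_X$. For a pmf $p$ on $\mathcal X$ and a variable $U$ obtained from $X\sim P_X$ through a test channel, define
\begin{equation}
\varphi_h(p)=\min_{\Gamma:\;p\Gamma=p\Gamma_h}D(\Gamma\|\Gamma_\hb|p),\qquad
\Phi_h(U)=\sum_uP_U(u)\,\varphi_h(P_{X|U=u}),
\end{equation}
where $p\Gamma$ is the output pmf of the channel $\Gamma$. Here $\Phi_h(U)$ is Han's exponent \cite{Han} with $P_h$ as the null. If $Q_{XY}=P_XQ_Y$, then
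\begin{equation}\label{eq:phi}
\varphi_0(p)=D(p\Gamma_0\|Q_Y),\qquad \varphi_1(p)=\min_{\Gamma:\;p\Gamma=Q_Y}D(\Gamma\|\Gamma_0|p).
\end{equation}
In particular, $\Phi_0(U)=I(U;Y)$ when $Q_{XY}=P_XP_Y$.

Call $(a,b)\in\mathbb R_+^2$ \emph{$h$-feasible for $\theta$} if there are test channels $P_{UV|X}$ and $P_{W|X}$ such that
\begin{gather}
I(U;X)\le R,\qquad I(W;X)\le R,\qquad aI(U,V;X)+bI(W;X)\le(a+b)R,\label{eq:rates}\\
\theta_h\le a\Phi_h(U),\qquad \theta_\hb\le a\Phi_\hb(U,V)+b\Phi_\hb(W).\label{eq:exps}
\end{gather}

\begin{theorem}\label{thm:single}
Let $Q_{XY}=P_XQ_Y$ and $R>0$. Then $\theta\in\Theta$ if and only if there exist $\lambda\in[0,1]$ and, for $h=0,1$, a pair $(a_h,b_h)$ that is $h$-feasible for $\theta$, such that
\begin{equation}
\lambda a_0+(1-\lambda)(a_1+b_1)\le1,\qquad \lambda(a_0+b_0)+(1-\lambda)a_1\le1 .
\end{equation}
It suffices to take $|\mathcal U|\le|\mathcal X|+3$ and $|\mathcal V|,|\mathcal W|\le|\mathcal X|+1$. Moreover,
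\begin{equation}\label{eq:stat}
\Tst=\bigcup_{U:\;I(U;X)\le R}[0,\Phi_0(U)]\times[0,\Phi_1(U)] .
\end{equation}
\end{theorem}

The sensor first tries to confirm hypothesis $0$ with probability $\lambda$, and hypothesis $1$ otherwise. Having chosen $h$, it describes $a_hn$ samples by $U$. If it is not stopped, it concludes that $\hb$ is true. During the next $b_hn$ time units it refines the old samples by $V$ and describes the new ones by $W$.

For general hypotheses, a \emph{two-stage code} of lengths $m,m'\ge0$ consists of a function $J$ of $X^m$ with $\lfloor Rm\rfloor$ output bits and a function $J'$ of $X^{m+m'}$ with $\lfloor Rm'\rfloor$ output bits. Let $\K_h$ be the closure of the set of $(t,\theta)\in\mathbb R_+^2\times\mathbb R_+^2$ such that, for some two-stage code and some $s>0$,
\begin{equation}\label{eq:K}
m\le st_h,\quad m+m'\le st_\hb,\quad s\theta_h\le D_h(J,Y^m),\quad s\theta_\hb\le D_\hb(J,J',Y^{m+m'}).
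\end{equation}
Put $\T_h(\theta)=\{t:(t,\theta)\in\K_h\}$.

\begin{theorem}\label{thm:general}
If $P_X=Q_X$, then $\theta\in\Theta$ if and only if
\begin{equation}\label{eq:mix}
\lambda t^0+(1-\lambda)t^1\le(1,1)\quad\text{for some }\lambda\in[0,1],\ t^0\in\T_0(\theta),\ t^1\in\T_1(\theta).
\end{equation}
If $P_X\ne Q_X$, then $\Theta=[0,\theta_0^*]\times[0,\theta_1^*]$.
\end{theorem}

When $Q_{XY}$ is a product and $P_X\neq Q_X$, both $\theta_h^*$ equal Han's exponent \cite[Thm.~1, Rem.~1]{WW}. So the region is single-letter whenever one hypothesis is a product.

\begin{theorem}\label{thm:price}
For all $P_0,P_1$ and $R$ as above, the following hold.
\begin{enumerate}
\item[(a)] $\Tfb=[0,\theta_0^*]\times[0,\theta_1^*]$.
\item[(b)] $\Theta$ contains every $\theta\in\mathbb R_+^2$ with
\begin{equation}\label{eq:ellipse}
x_0^2+x_0x_1+x_1^2\le x_0+x_1 .
\end{equation}
In particular, $\frac23\Tfb\subseteq\Theta$.
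\item[(c)] If $P_X=Q_X$, then $\Tst\subseteq\Theta\subseteq\frac43\Tst$, and either $\Tst=\Theta=\Tfb$ or $\Tst\subsetneq\Theta\subsetneq\Tfb$.
\end{enumerate}
\end{theorem}

By (c) and \eqref{eq:stat}, Wald's rectangle survives in testing against independence if and only if a single test channel with $I(U;X)\le R$ maximizes both $\Phi_0$ and $\Phi_1$. The next result shows that Theorem~\ref{thm:price} is sharp and that the refinement $V$ is needed.

\begin{proposition}\label{prop:ex}
There are pmfs $P_{XY}$ on $\{0,1,2\}\times\{0,1\}$ and numbers $r>0$, both indexed by $\varepsilon$, such that the following hold for $Q_{XY}=P_XP_Y$ as $\varepsilon\to0$.
\begin{enumerate}
\item[(a)] At rate $R=r$, in the coordinates $(x_0,x_1)$, the region $\Tst$ converges to the triangle $x_0+x_1\le1$ and $\Theta$ converges to the region \eqref{eq:ellipse}. Hence the constants $\frac23$ and $\frac43$ cannot be improved.
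\item[(b)] At rate $R=2r$, the region $\Theta$ contains a point with $x_0=x_1=\frac45-o(1)$. If $V$ is required to be constant in Theorem~\ref{thm:single}, every point with $x_0=x_1$ has $x_0\le\frac34+o(1)$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Achievability for Theorem~\ref{thm:general}}\label{sec:ach}

We first record some properties of $\K_h$. Combining two codes, with both first stages placed before both second stages, adds the lengths and the divergences. Hence $\K_h$ is a closed convex cone. Codes with private randomness give no new points, because revealing the randomness can only increase the two divergences, and turns them into averages over deterministic codes. A one-stage code can serve as either stage, which gives the following fact.

\smallskip
\noindent\textbf{(F1)} If $\theta',\theta''\in\Tst$ and $a,b\ge0$, then $\K_h$ contains the point with $t_h=a$, $t_\hb=a+b$, $\theta_h=a\theta_h'$ and $\theta_\hb=a\theta'_\hb+b\theta''_\hb$. In particular, for every $\theta$, the point with $t_h=x_h$ and $t_\hb=x_0+x_1$ lies in $\T_h(\theta)$.
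\smallskip

Let $(t,\theta)\in\K_h$. We construct tests whose exponents are arbitrarily close to $\theta$, and for which $\E_j[T]/n$ exceeds $t_j$ by an arbitrarily small amount, for $j=0,1$. After a small perturbation, using (F1), we may assume that $\theta_0,\theta_1>0$ and that \eqref{eq:K} holds for an actual code. Write $d_h$ and $d_\hb$ for its two divergences. Fix $\eta\in(0,1)$ and let $N=\lceil n/s\rceil$.

An \emph{epoch} runs $N$ copies of the code. The sensor takes $N$ blocks of length $m$ and sends each index $J$ during the $m$ slots after its block. This takes $(N+1)m$ slots. It then takes $N$ blocks of length $m'$, pairs them with the earlier blocks, and sends the indices $J'$ in the same way. This takes $(N+1)m'$ slots. The sensor repeats epochs on fresh samples until it is stopped.

After the first stage, the center declares $h$ if the log-likelihood ratio in favor of $h$ of the $N$ copies of $(J,Y^m)$ is at least $N(1-\eta)d_h$. After the second stage, it declares $\hb$ if the log-likelihood ratio in favor of $\hb$ of the $N$ copies of $(J,J',Y^{m+m'})$ is at least $N(1-\eta)d_\hb$. Otherwise it waits for the next epoch.

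Under $P_j$, the threshold for $j$ is reached with probability $1-o(1)$, by the law of large numbers. Under the other hypothesis it is reached with probability at most $2^{-N(1-\eta)d_j}$, by Markov's inequality. The number of epochs is therefore geometric with mean $1+o(1)$. It follows that $\E_j[T]\le nt_j+o(n)$, and that $j$ is wrongly declared with probability at most $(1+o(1))2^{-n(1-\eta)\theta_j}$.

Now assume \eqref{eq:mix}. Let the seed select the test for $(t^0,\theta)$ with probability $\lambda$, and the test for $(t^1,\theta)$ otherwise. Rescaling $n$ and using that $\Theta$ is closed gives $\theta\in\Theta$. This argument does not use $P_X=Q_X$. When $P_X=Q_X$ the seed is not needed, since the sensor can derive the choice from its first few samples and announce it with one bit.

The case $P_X\ne Q_X$ of Theorem~\ref{thm:general} is proved with Theorem~\ref{thm:price}(a) in Section~\ref{sec:price}.

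\subsection{Proof of Converse for Theorem~\ref{thm:general}}

Let $P_X=Q_X$, and write $\theta_h^\eta=\max\{\theta_h-\eta,0\}$. The following lemma turns a test that works on a polynomially small set of sensor sequences into a code for the whole source.

\begin{lemma}\label{lem:extract}
Fix $\theta\in\mathbb R_+^2$, $\eta\in(0,1)$ and $K\ge1$. The following holds for all sufficiently large $n$. Take a deterministic encoder $(M_t)_{t\ge1}$ and positive integers $k_0,k_1\le Kn$, and put $k=\max\{k_0,k_1\}$. For $h=0,1$, let $A_h$ be an event determined by $(M_{k_h},Y^{k_h})$. Suppose that a set $C\subseteq\mathcal X^k$ satisfies
\begin{equation}
P_X^k(C)\ge n^{-3},\qquad \min_{x^k\in C}P_h[A_h\mid X^k=x^k]\ge\eta,\qquad P_\hb(A_h)\le2^{-n\theta_h^\eta}
\end{equation}
for $h=0,1$. Then $(k_0/n+\eta,\;k_1/n+\eta)\in\T_0(\theta^{2\eta})\cup\T_1(\theta^{2\eta})$.
\end{lemma}
\begin{IEEEproof}
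See Section~\ref{sec:extract}.
\end{IEEEproof}

Let $\theta\in\Theta$. Fix $\eta\in(0,\frac14)$, put $K=\lceil4/\eta\rceil$, and consider the test with a large index $n$. The pair $(S,X^\infty)$ has the same law under both hypotheses, and we write $\Pr$ and $\E$ for this law. Define
\begin{equation}
\pi_h(t)=P_h[T\le t,\ \hat{\mathcal H}=h\mid S,X^\infty],\qquad
\tau_h=\min\big\{Kn,\ \inf\{t:\pi_h(t)\ge\eta\}\big\}.
\end{equation}
Since $\pi_h(t)$ is a function of $(S,X^t)$, both $\tau_0$ and $\tau_1$ are stopping times for the sensor. Also $\pi_h(\tau_h-1)<\eta$, and so
\begin{equation}
n\ge\E_h[T]\ge\E\big[\tau_h\,P_h[T\ge\tau_h\mid S,X^\infty]\big]\ge(1-\eta)\E[\tau_h]-Kn\,P_h[\hat{\mathcal H}\ne h].
\end{equation}
The error probabilities vanish. Hence, for large $n$,
\begin{equation}\label{eq:tau}
\E[\tau_h]\le(1+2\eta)n,\qquad \Pr[\tau_h=Kn]\le\eta/2 .
\end{equation}

Call a triple $(s,k_0,k_1)$ \emph{good} if $k_0,k_1<Kn$ and
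\begin{equation}
\Pr[\tau_0=k_0,\tau_1=k_1\mid S=s]\ge n^{-3},\qquad
P_\hb[\hat{\mathcal H}=h\mid S=s]\le nP_\hb[\hat{\mathcal H}=h]\quad(h=0,1).
\end{equation}
By \eqref{eq:tau}, a union bound and Markov's inequality, $(S,\tau_0,\tau_1)$ fails to be good with probability at most $\eta+K^2/n+2/n\le2\eta$.

For a good triple, fix $S=s$ and take $C=\{\tau_0=k_0,\tau_1=k_1\}$ and $A_h=\{T\le k_h,\hat{\mathcal H}=h\}$. The event $C$ depends only on $X^{\max\{k_0,k_1\}}$, and $\pi_h(k_h)\ge\eta$ on $C$ because $k_h<Kn$. For large $n$ we also have $P_\hb[A_h\mid S=s]\le2^{-n\theta_h^\eta}$. Thus Lemma~\ref{lem:extract} applies to every good triple.

We average its conclusion over $(S,\tau_0,\tau_1)$ conditioned on being good. The sets $\T_h(\theta^{2\eta})$ are convex and nonempty, so \eqref{eq:tau} gives $\lambda_\eta\in[0,1]$ and $t_\eta^h\in\T_h(\theta^{2\eta})$ with
\begin{equation}
\lambda_\eta t^0_\eta+(1-\lambda_\eta)t^1_\eta\le\Big(\frac{1+2\eta}{1-2\eta}+\eta\Big)(1,1).
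\end{equation}
Let $\eta\to0$ along a sequence on which $\lambda_\eta\to\lambda$. If $0<\lambda<1$, both $t_\eta^h$ are bounded, and \eqref{eq:mix} follows because the $\K_h$ are closed. If $\lambda=1$, then $t_\eta^0$ has a limit point in $\T_0(\theta)$ that is at most $(1,1)$, and \eqref{eq:mix} holds with $\lambda=1$. The case $\lambda=0$ is symmetric. This proves the converse.

\subsection{Proof of Theorem~\ref{thm:single}}

Let $\mathcal S_h$ be the set of $(t,\theta)$ for which some $(a,b)$ with $a\le t_h$ and $a+b\le t_\hb$ is $h$-feasible for $\theta$. By Theorem~\ref{thm:general}, it suffices to prove that $\K_h=\mathcal S_h$.

The function $\varphi_h$ is the minimum of a continuous convex function of a joint pmf, under constraints that are linear in this pmf and in $p$. It is therefore convex and lower semicontinuous. A finite convex function on a simplex is upper semicontinuous, so $\varphi_h$ is continuous. Convexity gives
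\begin{equation}\label{eq:mono}
\Phi_h(U,V)\ge\Phi_h(U).
\end{equation}
The cardinality bounds follow from the support lemma \cite[App.~C]{EK}. For $W$, and for $V$ given each value of $U$, we preserve the law of $X$, its conditional entropy, and $\Phi_\hb$. For $U$ we then preserve $P_X$, $H(X|U)$, $H(X|U,V)$, $\Phi_h(U)$ and $\Phi_\hb(U,V)$. By compactness, $\mathcal S_h$ is closed.

\emph{Proof that $\K_h\subseteq\mathcal S_h$.} The next lemma combines the single-letterizations of \cite{AC}, for $j=0$, and of \cite{WW}, for $j=1$. What matters here is that they use the same auxiliary variable.

\begin{lemma}\label{lem:single}
Let $Q_{XY}=P_XQ_Y$, let $L$ be a function of $X^\ell$, and let $p_i$ be the conditional pmf of $X_i$ given $(L,X^{i-1})$. Then $D_j(L,Y^\ell)\le\sum_{i=1}^\ell\E[\varphi_j(p_i)]$ for $j=0,1$.
\end{lemma}
\begin{IEEEproof}
See Section~\ref{sec:single}.
\end{IEEEproof}

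Take a code satisfying \eqref{eq:K}. Let $G$ and $G'$ be independent of the sources and uniform on $\{1,\dots,m\}$ and $\{m+1,\dots,m+m'\}$, respectively. Put
\begin{equation}
U=(G,J,X^{G-1}),\qquad V=J',\qquad W=(G',J,J',X^{G'-1}).
\end{equation}
We regard $(U,V)$ as a description of $X_G$, and $W$ as a description of $X_{G'}$. The variables of an empty stage are taken to be constant. The chain rule gives
\begin{align}
mI(U;X)&=I(J;X^m)\le mR,\\
m'I(W;X)&=I(J,J';X_{m+1}^{m+m'}\mid X^m)\le H(J')\le m'R,\\
mI(U,V;X)+m'I(W;X)&=I(J,J';X^{m+m'})\le(m+m')R .
\end{align}
Lemma~\ref{lem:single}, applied to $L=J$ and to $L=(J,J')$, gives
\begin{equation}
D_h(J,Y^m)\le m\Phi_h(U),\qquad D_\hb(J,J',Y^{m+m'})\le m\Phi_\hb(U,V)+m'\Phi_\hb(W).
\end{equation}
Hence $(m/s,m'/s)$ is $h$-feasible for $\theta$. Taking closures proves the inclusion.

\emph{Proof that $\mathcal S_h\subseteq\K_h$.} We use Han's scheme \cite{Han} with successive refinement, as in \cite{TC}. Assume \eqref{eq:rates} and \eqref{eq:exps}. Fix $\zeta>0$, let $\ell$ be large, and put $m=\lceil a\ell\rceil$ and $m'=\lceil b\ell\rceil$. We omit a stage of length zero.

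By the covering lemma \cite[Ch.~3 and 13]{EK}, there are indices $i_U$ and $i_V$ computed from $X^m$, and an index $i_W$ computed from $m'$ further samples, with at most
\[
m(I(U;X)+\zeta),\qquad m(I(V;X|U)+\zeta),\qquad m'(I(W;X)+\zeta)
\]
bits, respectively, and with the following property. Each index takes a special failure value with probability $o(1)$. Otherwise, each of $i_U$, $(i_U,i_V)$ and $i_W$ specifies a codeword whose joint type with its source block is within $\zeta$, in each entry, of $P_{UX}$, $P_{UVX}$ and $P_{WX}$, respectively.

Let $J$ consist of $i_U$ and as much of $i_V$ as fits. Let $J'$ consist of $i_W$ and the rest of $i_V$. By \eqref{eq:rates}, everything fits once each stage is lengthened by $O(\zeta\ell)$ unused samples.

Let $B$ be the event that $i_U$ does not fail, and that the joint type of its codeword with $Y^m$ is within $(|\mathcal X|+1)\zeta$ of the law of $(U,Y)$ under $P_h$. The law of large numbers, applied conditionally on $X^m$, gives $P_h(B)\to1$. Under $P_\hb$, condition on $X^m$ and sum over the conditional types of $Y^m$ given $X^m$ and the codeword. This gives $P_\hb(B)\le2^{-m\Phi^\zeta+o(m)}$. Here $\Phi^\zeta$ is the minimum of $D(\tilde P_{Y|UX}\|\Gamma_\hb|\tilde P_{UX})$ over the pmfs $\tilde P_{UXY}$ whose $(U,X)$ and $(U,Y)$ marginals obey the two tolerances. By compactness, $\Phi^\zeta\to\Phi_h(U)$ as $\zeta\to0$. By \eqref{eq:dp}, $D_h(i_U,Y^m)\ge m\Phi^\zeta-o(m)$.

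The same argument, with $\hb$ in place of $h$, applies to $(i_U,i_V)$ and to $i_W$. These two descriptions concern independent samples, so their divergences add. Taking $s=\ell\to\infty$ and then $\zeta\to0$ proves the inclusion.

The two arguments with $m'=0$ and $V$ constant prove \eqref{eq:stat}.

\subsection{Proof of Theorem~\ref{thm:price}}\label{sec:price}

\emph{Part (a), and Theorem~\ref{thm:general} for $P_X\ne Q_X$.} In $o(n)$ slots the terminals can agree on a guess of the hypothesis that is correct with probability $1-o(1)$. If $P_X\ne Q_X$, the sensor forms it from $\lceil\sqrt n\rceil$ samples and announces it. If a feedback bit is available, the sensor sends these samples uncompressed and the center returns its maximum-likelihood guess. This use of a preliminary decision is standard \cite{KS,Mei}.

After the guess $h$, the terminals run on fresh samples the test of Section~\ref{sec:ach} for $\theta=(\theta_0^*,\theta_1^*)$, $t_h=1$ and $t_\hb=2$. This point lies in $\K_h$ by (F1). A wrong guess adds only $o(n)$ to the expected time, so the rectangle is achievable in both cases.

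For the converse, let $\theta\in\Tfb$, fix $h$ and $\eta>0$, and put $m=\lceil(1+\eta)n\rceil$. By Markov's inequality, $P_h[T\le m,\hat{\mathcal H}=h]$ is bounded away from zero. Give the feedback bit the value $0$ if it is never sent. For one of its two values, the event $A$ that $T\le m$, that $\hat{\mathcal H}=h$ and that the bit has this value satisfies $P_h(A)\ge2\kappa$, for a constant $\kappa>0$.

With probability at least $\kappa$, the seed satisfies $P_h[A|S]\ge\kappa$. By Markov's inequality, some such seed value also satisfies $P_\hb[A|S]\le2P_\hb(A)/\kappa$. Fix this seed, and let the encoder always act as if it had received the chosen bit. This is a one-stage code $J$, and $A$ is determined by $(J,Y^m)$. The strong converse of \cite{AC} gives $\theta_h\le(1+\eta)\theta_h^*$. Let $\eta\to0$. Since $\Theta\subseteq\Tfb$, both claims follow.

\emph{Part (b).} Let $\theta\ne0$. By (F1), we may take $t^0=(x_0,x_0+x_1)$ and $t^1=(x_0+x_1,x_1)$. For $\lambda=x_0/(x_0+x_1)$, both coordinates of $\lambda t^0+(1-\lambda)t^1$ equal $(x_0^2+x_0x_1+x_1^2)/(x_0+x_1)$. Now apply Section~\ref{sec:ach}. The point $(\frac23,\frac23)$ satisfies \eqref{eq:ellipse}.

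\emph{Part (c).} The inclusion $\Tst\subseteq\Theta$ is (F1) with $a=1$ and $b=0$. Let $\sigma=\min\{s\ge0:\theta\in s\Tst\}$. This is a continuous function of $\theta$, and $\max\{x_0,x_1\}\le\sigma\le x_0+x_1$.

In a two-stage code, $J$ is a one-stage code of length $m$, and $(J,J')$ is a one-stage code of length $m+m'$. Hence every $t\in\T_h(\theta)$ has $t_h\ge x_h$ and $t_\hb\ge\sigma$. By Theorem~\ref{thm:general}, each $\theta\in\Theta$ therefore admits $\lambda\in[0,1]$ with
\begin{equation}\label{eq:outer}
\lambda x_0+(1-\lambda)\sigma\le1,\qquad\lambda\sigma+(1-\lambda)x_1\le1 .
\end{equation}
If $\sigma>1$, then \eqref{eq:outer} and $(\sigma-x_0)+(\sigma-x_1)\le\sigma$ give
\begin{equation}
(\sigma-1)^2\le\lambda(1-\lambda)(\sigma-x_0)(\sigma-x_1)\le\sigma^2/16 .
\end{equation}
Thus $\sigma\le\frac43$. If $x_0=x_1=1$, adding the two inequalities in \eqref{eq:outer} gives $\sigma\le1$. So $\Theta=\Tfb$ implies $\Tst=\Tfb$.

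It remains to show that $\Tst\ne\Tfb$ implies $\Theta\ne\Tst$. We work in the normalized coordinates. The upper boundary of $\Tst$ is the graph of a continuous, concave, nonincreasing function $g$ on $[0,1]$ with $g(0)=1>g(1)$. It therefore has a point of differentiability $x=(x_0,x_1)$ with positive coordinates, whose outer normal $(\nu_0,\nu_1)$ has positive coordinates. Put $c=\nu_0x_0+\nu_1x_1$. Since $x\ne(1,1)$, we have $c<\nu_0+\nu_1$.

For small $\gamma>0$, the region $\Tst$ contains a point $y=x+\gamma x_0(\nu_1,-\nu_0)+o(\gamma)$. Apply (F1) with $h=0$, using $y$ in the first stage and $(0,1)$ in the second. Take $a=x_0/y_0=1-\gamma\nu_1+o(\gamma)$. Then $ay_1=x_1-\gamma c+o(\gamma)$, so the pair $x$ is reached with $b=\gamma c+o(\gamma)$. Together with the symmetric construction, this gives
\begin{equation}
t^0=(1,1)+\gamma(-\nu_1,\;c-\nu_1)+o(\gamma),\qquad t^1=(1,1)+\gamma(c-\nu_0,\;-\nu_0)+o(\gamma).
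\end{equation}
Both coordinates of $(t^0+t^1)/2$ equal $1-\gamma(\nu_0+\nu_1-c)/2+o(\gamma)$, which is less than $1$ for small $\gamma$. Since the $\K_h$ are cones, a multiple of $x$ by a factor greater than one lies in $\Theta$. That point is outside $\Tst$.

\subsection{Proof of Proposition~\ref{prop:ex}}

Let $\delta=2^{-1/\varepsilon^3}$ and
\begin{equation}
P_X=(\tfrac12-\varepsilon,\ \varepsilon,\ \tfrac12),\qquad
\Gamma_0(1|0)=\varepsilon,\quad\Gamma_0(1|1)=1-\varepsilon,\quad\Gamma_0(1|2)=\delta .
\end{equation}
Put $q=P_Y(1)$, $\Lambda=q\log(1/\delta)$ and $r=\Hb(\varepsilon)$, where $\Hb$ is the binary entropy. For small $\varepsilon$ we have $\varepsilon\le q\le2\varepsilon$ and $\Lambda\ge\varepsilon^{-2}$. Let $R=cr$ with $c\in\{1,2\}$.

\emph{Upper bounds.} We claim that, uniformly in $p$,
\begin{equation}\label{eq:point}
\varphi_0(p)+\varphi_1(p)/\Lambda\le(1+o(1))D(p\|P_X)+o(r).
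\end{equation}
Suppose first that $p(2)\le1-q$. Data processing gives $\varphi_0(p)\le D(p\|P_X)$. The channel with $\Gamma(1|2)=0$ and $\Gamma(1|0)=\Gamma(1|1)=q/(1-p(2))$ is admissible in \eqref{eq:phi}, and gives $\varphi_1(p)\le\log(1/\varepsilon)$.

Suppose next that $p(2)>1-q$. Then $D(p\|P_X)\ge1-\Hb(q)$. Also $(p\Gamma_0)(1)\le2q$, so $\varphi_0(p)=O(\varepsilon)$. The constant channel $P_Y$ gives $\varphi_1(p)\le\Lambda+\log(1/\varepsilon)$. Since $\log(1/\varepsilon)/\Lambda=o(r)$, we obtain \eqref{eq:point} in both cases.

Let $A$ be the indicator of $X=1$. Averaging \eqref{eq:point}, and using $I(X;Y|A)=O(\varepsilon)=o(r)$, we find that every $U$ with $I(U;X)\le R$ satisfies
\begin{equation}\label{eq:exupper}
\Phi_0(U)+\Phi_1(U)/\Lambda\le(1+o(1))R,\qquad\Phi_0(U)\le I(X;Y)\le(1+o(1))r .
\end{equation}

\emph{Lower bounds.} We have $I(A;X)=r$ and $H(A|Y)\le q+\Hb(2\varepsilon^2)=o(r)$. Hence $\Phi_0(A)=(1-o(1))r$.

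Let $B$ equal $1$ with probability $2\pi$ when $X=2$, and let $B=0$ otherwise. Then $I(B;X)=\Hb(\pi)-\frac12\Hb(2\pi)=\pi+O(\pi^2)$, and
\[
\Phi_1(B)\ge\pi D(P_Y\|\Gamma_0(\cdot|2))\ge\pi(\Lambda-1).
\]
For $\rho\le2r$, let $B_\rho$ be this variable with $\pi$ chosen so that $I(B_\rho;X)=\rho$. Then $\Phi_1(B_\rho)\ge(1-o(1))\Lambda\rho$.

By \eqref{eq:stat} and \eqref{eq:exupper}, $\theta_0^*=(1+o(1))r$ and $\theta_1^*=(1+o(1))\Lambda R$. So there is $\xi=o(1)$ such that every $y\in\Tst$, in normalized coordinates, satisfies
\begin{equation}\label{eq:poly}
y_0\le1,\qquad y_1\le1,\qquad y_0/c+y_1\le1+\xi .
\end{equation}

\emph{Part (a).} Let $c=1$. By \eqref{eq:poly} and convexity, $\Tst$ converges to the triangle, and $\sigma\ge(x_0+x_1)/(1+\xi)$. Then \eqref{eq:outer} gives $x_0+(1-\lambda)x_1\le1+\xi$ and $x_1+\lambda x_0\le1+\xi$. Multiplying these by $x_0$ and $x_1$ and adding gives $x_0^2+x_0x_1+x_1^2\le(1+\xi)(x_0+x_1)$. Theorem~\ref{thm:price}(b) is the matching inner bound. On the diagonal, $\Tst$, $\Theta$ and $\Tfb$ end at $\frac12+o(1)$, $\frac23+o(1)$ and $1$.

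\emph{Part (b).} Let $c=2$. Take $\lambda=\frac12$, $a_0=a_1=\frac45$ and $b_0=b_1=\frac25$. For $h=0$, take $U=(A,B_r)$, $V$ constant and $W=B_R$. For $h=1$, take $U=B_R$, $V=A$ and $W$ constant. The conditions \eqref{eq:rates} hold because $I(A,B_\rho;X)\le r+\rho$. By \eqref{eq:mono}, the conditions \eqref{eq:exps} hold with $x_0=x_1=\frac45-o(1)$.

Now let $V$ be constant and $x_0=x_1=z$. Let $u$ and $w$ be the normalized values of $(\Phi_0,\Phi_1)$ at $U$ and $W$. Both obey \eqref{eq:poly}. Put $t_h=a$ and $t_\hb=a+b$.
\begin{itemize}
\item If $h=0$, then $z\le au_0\le t_0$ and $3z\le a(u_0+2u_1)+2bw_1\le2(1+\xi)t_1$.
\item If $h=1$, then $z\le au_1\le t_1$ and $3z\le a(u_0+2u_1)+bw_0\le(1+\xi)(t_0+t_1)$.
\end{itemize}
In both cases $4z\le(1+\xi)(t_0+2t_1)$. Averaging over $h$ with weights $\lambda$ and $1-\lambda$ gives $4z\le3(1+\xi)$.

\section{Proof of Lemma~\ref{lem:extract}}\label{sec:extract}

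We use Marton's coupling \cite{Marton} in the following form. Let $X^k$ have a product law $\mu$, and let $\mu(C)>0$. Generate $Z_i$ from $(X_i,Z^{i-1})$ by maximally coupling the law of $X_i$ with the conditional law of the $i$th letter under $\mu(\cdot|C)$, given the past $Z^{i-1}$. Then $Z^k\sim\mu(\cdot|C)$. Pinsker's inequality, Jensen's inequality and the chain rule give
\begin{equation}\label{eq:marton}
\E[\dH(X^k,C)]\le\E[\dH(X^k,Z^k)]\le\sqrt{k\log(1/\mu(C))},
\end{equation}
where $\dH$ is the Hamming distance. All estimates below are uniform in the encoder, the times $k_h$, and the sets $A_h$ and $C$.

\emph{The new encoder.} Apply the coupling to the sensor's observations and the given set $C$. Let $\rho=\lceil n^{2/3}\rceil$, and put
\begin{equation}
\tilde X_i=\begin{cases}Z_i,&\dH(X^i,Z^i)\le\rho,\\ X_i,&\text{otherwise.}\end{cases}
\end{equation}
Then $\tilde X^i$ depends only on $X^i$ and private randomness, and $\dH(\tilde X^k,X^k)\le\rho$ \emph{always}. By \eqref{eq:marton}, $\E[\dH(X^k,Z^k)]\le\sqrt{3Kn\log n}=o(\rho)$. So $\tilde X^k=Z^k$ with probability $1-o(1)$.

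The new encoder feeds $\tilde X^k$ to the old one and outputs $\tilde M_t=M_t(\tilde X^t)$. For a message $\mathsf m$, let $A_h(\mathsf m)\subseteq\mathcal Y^{k_h}$ be the set of sequences for which $A_h$ occurs with this message. Define
\begin{equation}
B_h=\big\{\dH\big(Y^{k_h},A_h(\tilde M_{k_h})\big)\le\rho\big\}.
\end{equation}
This event is determined by $(\tilde M_{k_h},Y^{k_h})$.

\emph{Probability under $P_h$.} Put $Y_i'=Y_i$ where $Z_i=X_i$, and draw $Y_i'$ afresh from $\Gamma_h(\cdot|Z_i)$ elsewhere. Given $(X^k,Z^k)$, the sequence $(Y_i')_{i\le k_h}$ has the product law $\prod_i\Gamma_h(\cdot|Z_i)$. Since $Z^k\in C$, this law gives mass at least $\eta$ to $A_h(M_{k_h}(Z^{k_h}))$. By \eqref{eq:marton} and the triangle inequality,
\begin{equation}
\E_h\Big[\dH\big(Y^{k_h},A_h(M_{k_h}(Z^{k_h}))\big)\Big]\le\sqrt{3Kn\log n}+\sqrt{Kn\log(1/\eta)}=o(\rho).
\end{equation}
Markov's inequality now gives $P_h(B_h)=1-o(1)$.

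\emph{Probability under $P_\hb$.} Regard $A_h$ as a subset of $(\mathcal X\times\mathcal Y)^{k_h}$. On $B_h$, the sequence $(X^{k_h},Y^{k_h})$ differs in at most $2\rho$ positions from a point of $A_h$. Let $p_*>0$ be the smallest entry of $P_0$ and $P_1$. The sequences that agree with a given sequence outside $j$ given positions have total probability at most $p_*^{-j}$ times its probability. Therefore
\begin{equation}
P_\hb(B_h)\le P_\hb(A_h)\sum_{j\le2\rho}\binom{k_h}{j}p_*^{-j}\le2^{-n\theta_h^\eta}\Big(1+\frac{Kn}{p_*}\Big)^{2\rho}=2^{-n\theta_h^\eta+o(n)} .
\end{equation}

By \eqref{eq:dp} and the nonnegativity of divergence, $D_h(\tilde M_{k_h},Y^{k_h})\ge n\theta_h^{2\eta}$ for both $h$ and all large $n$.

Finally, choose $h$ with $k_h\le k_\hb$. Put $m=k_h$ and $m'=k_\hb-k_h+\lceil1/R\rceil$. Let $J=\tilde M_{k_h}$, and let $J'$ consist of the remaining bits of $\tilde M_{k_\hb}$, of which there are at most $\lfloor Rm'\rfloor$. This is a two-stage code with private randomness, which is allowed by Section~\ref{sec:ach}. With $s=n$, it shows that $(k_0/n+\eta,\;k_1/n+\eta)\in\T_h(\theta^{2\eta})$.

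\section{Proof of Lemma~\ref{lem:single}}\label{sec:single}

The law of $L$ is the same under both hypotheses. Under $P_1$, the sequence $Y^\ell$ is independent of $L$ and has law $Q_Y^\ell$.

Under $P_0$, the conditional law of $Y_i$ given $(L,X^{i-1},Y^{i-1})$ is $p_i\Gamma_0$. The chain rule and the convexity of divergence give
\begin{equation}
D_0(L,Y^\ell)=\sum_i\E_0\big[D(P_{Y_i|L,Y^{i-1}}\|Q_Y)\big]\le\sum_i\E\big[D(p_i\Gamma_0\|Q_Y)\big]=\sum_i\E[\varphi_0(p_i)] .
\end{equation}

For $j=1$ we follow \cite{WW}. Let $\Gamma^p$ attain the minimum that defines $\varphi_1(p)$. Given $X^\ell$, draw $\tilde Y_i\sim\Gamma^{p_i}(\cdot|X_i)$ independently. The sequence $\tilde Y^{i-1}$ depends only on $(L,X^{i-1})$ and independent noise. So, given $(L,X^{i-1},\tilde Y^{i-1})$, the letter $X_i$ has law $p_i$, and $\tilde Y_i$ has law $p_i\Gamma^{p_i}=Q_Y$. Hence $(L,\tilde Y^\ell)$ has the law of $(L,Y^\ell)$ under $P_1$. Data processing gives
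\begin{equation}
D_1(L,Y^\ell)\le D\big(P_{X^\ell\tilde Y^\ell}\,\|\,P_0^\ell\big)=\sum_i\E\big[D(\Gamma^{p_i}\|\Gamma_0|p_i)\big]=\sum_i\E[\varphi_1(p_i)] .
\end{equation}

\section{Conclusion}

We determined the exponent region of sequential testing over a rate-limited link with stop-feedback, in single-letter form when one hypothesis is a product distribution. Not having been stopped is itself useful information for the sensor, and a randomized two-stage scheme with successive refinement makes full use of it. Stop-feedback can lose up to one third of both exponents, and one more bit recovers the loss. We have not treated distributions with zeros or networks with several sensors.

\end{document}
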